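\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{The Fourier Transform of Reorderings of Functions on the Slice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The Fourier basis of the slice is defined using an order of the coordinates, and we ask how much the spectrum of a function depends on that order.
We prove that for $1<p\leq 2$, the Fourier transform on the $k$th slice has norm at most $(p-1)^{-k}$ on $\ell_p$ in every dimension, and that this constant is optimal.
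It follows that reordering changes Fourier concentration in degree $d$ by a factor of $2^{\Theta(d)}$ in the worst case.
As applications, we show that having a large Fourier coefficient is independent of the order on biased slices but not on the middle slice, and we transfer Fourier concentration from the hypercube to the slice.
\end{abstract}

\section{Introduction}

Many results about functions on $\{0,1\}^n$ are phrased in terms of individual Fourier coefficients: how large the largest one is, how many are needed to approximate the function, or what their entropy is (see~\cite{O14}).
None of these quantities depends on how the coordinates are numbered, since renumbering only permutes the coefficients.

The slice $\binom{[n]}{k}$, which consists of the strings of Hamming weight $k$, also has a Fourier basis.
It was written down by Srinivasan~\cite{S11} and Filmus~\cite{F16}, and its vectors are indexed by certain sets $S\subseteq[n]$.
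Rao~\cite{R21} showed that the coefficients $\widehat f(S)$ behave well under restrictions, and used this to obtain a Goldreich--Levin algorithm that lists the large ones.
However, the basis is built one coordinate at a time.
If $\pi$ is a permutation and $f^\pi(x)=f(x_{\pi(1)},\ldots,x_{\pi(n)})$, then the coefficients of $f^\pi$ on sets of size $d$ are obtained from those of $f$ by an orthogonal matrix $\rho_{n,d}(\pi)$ with $\binom nd-\binom n{d-1}$ rows.
This matrix, Young's orthogonal form for the shape $(n-d,d)$, is usually not a permutation matrix.
Orthogonality alone would allow it to spread one coefficient evenly over all of its rows.

So does the Goldreich--Levin algorithm on the slice detect a property of the function, or a property of the order?
We answer this question by means of the following sharp inequality, which is our main result.
All norms are with respect to the counting measure, so that $\|\widehat f\|_2=\|f\|_2$.

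\begin{theorem}\label{thm:main}
For every $1<p\leq2$ and every $f:\binom{[n]}{k}\to\R$,
\[
\|\widehat f\|_p\leq (p-1)^{-k}\,\|f\|_p .
\]
For every $p$ and $k$, no smaller constant works for all $n$.
\end{theorem}

The bound that follows from orthogonality is $\binom nk^{1/p-1/2}$, and on the hypercube the corresponding trivial bound is attained.
For $k=1$, Theorem~\ref{thm:main} is a Hardy inequality.
In that case $\widehat f(\{s\})$ is $\sqrt{s/(s-1)}$ times the difference between the $s$th value of $f$ and the average of its first $s$ values.
Thus the case $k=1$ slightly strengthens the theorem of Sinnamon~\cite{S22}, answering a question of Bennett, that the Ces\`aro operator minus the identity has norm $1/(p-1)$ for $1<p\leq 2$.
The continuous version of that theorem comes from work on the Beurling--Ahlfors transform~\cite{BJ09,S17}.
We are not aware of an earlier bound independent of $n$ for any $k\geq2$ and $p<2$.

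Theorem~\ref{thm:main} determines the effect of reordering up to a factor of at most $2^d$.

\begin{theorem}\label{thm:reorder}
Let $1<p<\infty$ and $p^*=\max\{p,p/(p-1)\}$. For every $d$,
\[
(p^*-1)^d\leq\sup_{n,\pi}\|\rho_{n,d}(\pi)\|_{p\to p}\leq\left(2^{|1-2/p|}(p^*-1)\right)^d .
\]
\end{theorem}

Say that $f$ is $\eps$-concentrated on a family $\mathcal F$ if $\sum_{S\notin\mathcal F}\widehat f(S)^2\leq\eps\|f\|_2^2$.
For a unit vector $v$, let $H(v)=\sum_iv_i^2\ln(1/v_i^2)$.

\begin{corollary}\label{cor:sparse}
Let $f:\binom{[n]}{k}\to\R$ have $\|f\|_2=1$, and let $\pi$ be a permutation.
\begin{enumerate}
\item If $f$ is $\eps$-concentrated on $s$ sets of size at most $d$, then $f^\pi$ is $4\eps$-concentrated on at most $324^d s/\eps^2$ sets.
\item $|H(\widehat{f^\pi})-H(\widehat f)|\leq(4+2\ln2)\sum_S|S|\widehat f(S)^2$.
\end{enumerate}
On the other hand, for every $d\leq\min\{k,n-k\}$, some basis vector indexed by a set of size $d$ has a reordering whose squared coefficients are all at most $(d+1)2^{-d}$.
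\end{corollary}

The closest earlier work is by Havl\'i\v cek, Strelchuk and Temme~\cite{HST19}.
They study the same basis in the language of coupled spins, where the squared entries of a column of $\rho_{n,d}(\pi)$ form the output distribution of a permutational quantum computation.
They give a Kushilevitz--Mansour algorithm that samples this distribution classically if it is approximately sparse.
For sparsity itself, they report numerical evidence on random instances with $n\leq10$, but no proof.
Corollary~\ref{cor:sparse} shows that the worst-case sparsity at a fixed accuracy is $2^{\Theta(d)}$, so it is polynomial in $n$ exactly when $d=O(\log n)$.

Next we return to the Goldreich--Levin algorithm.
Let $\tau(f)=\max_S|\widehat f(S)|/\sqrt{\binom nk}$, which is the largest threshold at which the algorithm of~\cite{R21} is required to output something.

\begin{theorem}\label{thm:heavy}
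If $|k/n-1/2|\geq\delta>0$, then for every $f:\binom{[n]}{k}\to[-1,1]$ and every $\pi$,
\[
\tau(f^\pi)\geq\tau(f)^{2/\delta^2}.
\]
If $k=n/2$ is even, then there are $f:\binom{[n]}{k}\to\{-1,1\}$ and $\pi$ with $\tau(f)\geq\sqrt{2/3}$ and $\tau(f^\pi)=O(\sqrt n\,2^{-n/8})$.
\end{theorem}

Finally, Kushilevitz and Mansour~\cite{KM93} applied their algorithm to decision trees by bounding the $\ell_1$-norm of the spectrum.
We will see that on the slice, this norm can be exponential in $n$ for a single conjunction.
For $p>1$, however, bounds on the hypercube carry over to the slice.
Unlike the invariance principle of Filmus and Mossel~\cite{FM19}, which compares distributions of values, the following theorem compares coefficients.

\begin{theorem}\label{thm:transfer}
Let $0<k<n$ and $1<p\leq2$.
Let $g:\{0,1\}^n\to\R$, let $\widetilde g_d$ be the vector of its $(k/n)$-biased Fourier coefficients on sets of size $d$, and let $f$ be its restriction to $\binom{[n]}{k}$.
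Then, for an absolute constant $C$,
\[
\binom nk^{-1/2}\|\widehat f\|_p\leq C\sum_{d=0}^n\sqrt{d+1}\,(p-1)^{-d}\,\|\widetilde g_d\|_p .
\]
In particular, if $\delta\leq k/n\leq1-\delta$, then a $\{-1,1\}$-valued decision tree with $s$ leaves is $\eps$-concentrated on $(2s/\eps)^{O_\delta(1)}$ sets on the slice, in every order.
\end{theorem}

The proof of Theorem~\ref{thm:main} starts from the restriction formula of~\cite{R21}, which expresses the transform as a network of rotations of the plane (see also~\cite{IN19}).
We put a weight on every wire of this network so that no rotation increases the weighted $\ell_p$-norm.
The scalar inequality behind the weights is a perturbation of one that goes back to Burkholder~\cite{B88} and underlies the continuous Hardy inequality mentioned above.

\subsection{Future Work}

We do not know the exact value of the supremum in Theorem~\ref{thm:reorder}, or the best constant in Theorem~\ref{thm:main} when $k$ is proportional to $n$.
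Our lower bounds use specially chosen permutations, so they leave open the sparsity of the random instances in~\cite{HST19} when $d$ is large.
One could also look for a version of Theorem~\ref{thm:reorder} for Young diagrams with more than two rows.

\section{Preliminaries}

We identify strings in $\{0,1\}^n$ with subsets of $[n]$.
We write $\circ$ for concatenation and $\mathbf 1_T$ for the function that is $1$ at the point $T$ and $0$ elsewhere.
The restriction $f_z$ is given by $f_z(x)=f(x\circ z)$.

Call $S=\{s_1<\cdots<s_d\}$ a \emph{ballot set} if $s_i\geq2i$ for all $i$.
Let $\cH_{n,k}$ be the collection of ballot subsets of $[n]$ of size at most $\min\{k,n-k\}$.
For $S\in\cH_{n,k}$, let $e_{n,k,S}$ be the unit basis vector indexed by $S$, with signs as in~\cite{R21}.
We write $e_S$ when the slice is clear from the argument.
Then $\widehat f(S)=\langle f,e_S\rangle$.
For $S\notin\cH_{n,k}$, both $e_S$ and $\widehat f(S)$ are zero.

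For $0<\mu<1$, the $\mu$-biased Fourier expansion of $g:\{0,1\}^n\to\R$ is $g=\sum_T\widetilde g(T)\phi_T$, where $\phi_T(x)=\prod_{i\in T}(x_i-\mu)/\sqrt{\mu(1-\mu)}$.

We pass from norms to concentration with a standard estimate.

\begin{claim}\label{claim:tail}
For every vector $v$ and $\eps>0$, there is a set of at most $\|v\|_{4/3}^4/\eps^2$ coordinates outside which $\sum v_i^2\leq\eps$.
\end{claim}
\begin{proof}
Let $\Lambda=\sum|v_i|^{4/3}$, and take the coordinates with $|v_i|^{2/3}\geq\eps/\Lambda$.
There are at most $\Lambda^3/\eps^2$ of them.
\end{proof}

\section{The orthonormal basis for the slice}

We use two known facts about the basis.
The first describes its symmetry (see~\cite{S11,F16,FM19}, and~\cite[Section 3]{R21} for the normalization).

\begin{theorem}\label{thm:levels}
For $d\leq n/2$, let $V_{n,d}$ be the span of the vectors $e_{n,d,S}$ with $|S|=d$.
These spaces are invariant under permutations of the coordinates, and are pairwise non-isomorphic, absolutely irreducible representations of the symmetric group.
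If $S\in\cH_{n,k}$ has size $d$, then
\[
e_{n,k,S}=\binom{n-2d}{k-d}^{-1/2}Pe_{n,d,S},\qquad\text{where}\quad(Pv)(x)=\sum_{T\subseteq x,\ |T|=d}v(T).
\]
\end{theorem}

Since $P$ commutes with permutations, $\rho_{n,d}(\pi)$ is the matrix of $v\mapsto v^\pi$ on $V_{n,d}$, whatever the value of $k$.
The second fact is the restriction formula.

\begin{theorem}[{\cite[Section 4]{R21}}]\label{thm:rotation}
Let $U\in\cH_{n,k}$ with $n\notin U$, and set $N=n-2|U|$ and $r=k-|U|$, so that $N\geq1$ and $0\leq r\leq N$.
With $q=r/N$, every $f:\binom{[n]}{k}\to\R$ satisfies
\begin{equation}\label{eq:rotation}
\begin{bmatrix}\widehat f(U)\\ \widehat f(U\cup\{n\})\end{bmatrix}
=
\begin{bmatrix}\sqrt{1-q}&\sqrt q\\ -\sqrt q&\sqrt{1-q}\end{bmatrix}
\begin{bmatrix}\widehat{f_0}(U)\\ \widehat{f_1}(U)\end{bmatrix}.
\end{equation}
Moreover, for every $m\leq n$ and $U\subseteq[m]$,
\begin{equation}\label{eq:restrict}
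\sum_{T\subseteq[n]\setminus[m]}\widehat f(U\cup T)^2=\sum_{z\in\{0,1\}^{n-m}}\widehat{f_z}(U)^2 .
\end{equation}
\end{theorem}

If $0<r<N$, all four coefficients in Eq.~\eqref{eq:rotation} belong to basis vectors.
If $r=0$, only $\widehat f(U)=\widehat{f_0}(U)$ do, and if $r=N$, only $\widehat f(U)=\widehat{f_1}(U)$ do.
As $U$ varies, every coefficient of $f$, $f_0$ and $f_1$ occurs exactly once.
In terms of basis vectors, Eq.~\eqref{eq:rotation} reads
\begin{equation}\label{eq:recursion}
\begin{aligned}
e_U(x\circ0)&=\sqrt{1-q}\,e_U(x),&e_U(x\circ1)&=\sqrt q\,e_U(x),\\
e_{U\cup\{n\}}(x\circ0)&=-\sqrt q\,e_U(x),\qquad&e_{U\cup\{n\}}(x\circ1)&=\sqrt{1-q}\,e_U(x).
\end{aligned}
\end{equation}
We will often use that, with $Z=\binom Nr$ and $0<r<N$,
\begin{equation}\label{eq:binom}
\binom{N-1}{r}=(1-q)Z,\qquad\binom{N-1}{r-1}=qZ,\qquad\binom{N-2}{r-1}=\frac{N}{N-1}\,q(1-q)Z .
\end{equation}

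The next claim is the usual expression of $e_S(x)$ as a product of Clebsch--Gordan coefficients (see~\cite{HST19}), after cancellation.

\begin{claim}\label{claim:product}
Let $S=\{s_1<\cdots<s_d\}\in\cH_{n,k}$, and put $N_i=s_i-2i+2$ and $r_i(x)=x_1+\cdots+x_{s_i}-(i-1)$. Then
\[
e_S(x)=\binom{n-2d}{k-d}^{-1/2}\prod_{i=1}^d\frac{N_ix_{s_i}-r_i(x)}{\sqrt{N_i(N_i-1)}} .
\]
\end{claim}
\begin{proof}
On each slice, let $E_S=\binom{n-2d}{k-d}^{1/2}e_S$.
We use induction on $n$, the case $n=0$ being trivial.
If $0<r<N$, then Eqs.~\eqref{eq:recursion} and~\eqref{eq:binom} give
\[
E_U(x\circ b)=E_U(x),\qquad E_{U\cup\{n\}}(x\circ b)=\frac{Nb-r}{\sqrt{N(N-1)}}\,E_U(x),
\]
as required.
If $r=0$, then $E_U(x\circ0)=E_U(x)$ and $E_U(x\circ1)=0$, so we must check that the product for $U$ vanishes when $x$ has fewer than $|U|$ ones.
Take the least $i$ with $x_1+\cdots+x_{s_i}<i$.
Then $x_{s_i}=0$ and $r_i(x)=0$, so the $i$th factor is zero.
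The case $r=N$ is the same, because complementing $x$ negates each factor.
\end{proof}

\subsection{A computation of the $\ell_1$-norm}

The largest possible value of $\widehat f(S)$ for $|f|\leq1$ is $\|e_S\|_1$, and it has a closed form.

\begin{claim}\label{claim:l1}
In the notation of Claim~\ref{claim:product}, we have $e_S(x)\prod_{s\in S}(2x_s-1)\geq0$ for all $x$, and
\[
\|e_S\|_1^2=4^d\binom{n-2d}{k-d}\prod_{i=1}^d\left(1-\frac1{N_i}\right)\leq\left(1-\left(1-\frac{2k}{n}\right)^2\right)^d\binom nk .
\]
\end{claim}
\begin{proof}
The statement about signs is immediate from Eq.~\eqref{eq:recursion}.
Let $\omega_S=\prod_i2\sqrt{1-1/N_i}$.
If $0<r<N$, then induction on $n$ and Eqs.~\eqref{eq:recursion} and~\eqref{eq:binom} give
\[
\|e_U\|_1=\omega_U\big((1-q)+q\big)\sqrt Z,\qquad
\|e_{U\cup\{n\}}\|_1=2\omega_U\sqrt{q(1-q)Z}=\omega_{U\cup\{n\}}\binom{N-2}{r-1}^{1/2}.
\]
If $r\in\{0,N\}$, neither the norm nor the formula changes.
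This proves the equality.
For the inequality, write
\begin{equation}\label{eq:ratio}
4^d\,\frac{\binom{n-2d}{k-d}}{\binom nk}=\prod_{j=0}^{d-1}\frac{4(k-j)(n-k-j)}{(n-2j)(n-2j-1)}
=\prod_{j=0}^{d-1}\left(1-\frac{(n-2k)^2}{(n-2j)^2}\right)\frac{n-2j}{n-2j-1},
\end{equation}
and use $N_{j+1}\leq n-2j$.
\end{proof}

\section{The $\ell_p$-norm of the Fourier transform}

This section proves Theorem~\ref{thm:main}.
The case $p=2$ is Parseval's identity, so fix $1<p<2$ and define
\[
t=p-1,\qquad\eta=2-p,\qquad K=t^{-p},\qquad\gamma=p^{\eta}/t,\qquad\kappa=\eta/8 .
\]
Note that $t+\eta=1$ and $\gamma\geq1/t\geq1$.
Our goal is $\|\widehat f\|_p^p\leq K^k\|f\|_p^p$.

\subsection{A scalar inequality}

We begin with a numerical estimate.

\begin{claim}\label{claim:numeric}
$(1+\kappa)^{1/\eta}+(\gamma+\kappa)^{1/\eta}\leq K^{1/\eta}$. In particular, $\gamma+\kappa\leq K$.
\end{claim}
\begin{proof}
Let $J=\ln(1/t)/(1-t)$ and $L=tJ$, so that $t\leq L\leq1$ and $e^J=e^L/t$.
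Then $K^{1/\eta}=e^{2L}/t$ and $\gamma^{1/\eta}=(1+t)e^L/t$.
Also,
\[
(1+\kappa)^{1/\eta}\leq e^{1/8}\leq\tfrac{17}{15},\qquad(1+\kappa/\gamma)^{1/\eta}\leq e^{t/8}\leq1+\tfrac{2}{15}t .
\]
After dividing by $e^L$, it is therefore enough to show that
\begin{equation}\label{eq:numeric}
\frac{e^L-1}{t}\geq\tfrac{17}{15}\left(1+e^{-L}\right)+\tfrac{2}{15}t .
\end{equation}
Let $w=(1-t)/(1+t)$.
Then $J+L=\frac1w\ln\frac{1+w}{1-w}\geq2+\frac23w^2$, and hence $L=\frac{t}{1+t}(J+L)\geq1-w$.
Thus $J\geq2-L+\frac23(1-L)^2$.
The left-hand side of Eq.~\eqref{eq:numeric} equals $J(e^L-1)/L$, so it is at least
\begin{align*}
(2-L)\left(1+\tfrac L2+\tfrac{L^2}6+\tfrac{L^3}{24}\right)+\tfrac23(1-L)^2
&=2-\tfrac{L^2}{6}-\tfrac{L^3}{12}-\tfrac{L^4}{24}+\tfrac23(1-L)^2\\
&\geq\tfrac83-\tfrac43L+\tfrac38L^2 .
\end{align*}
By convexity, $e^{-L}\leq1-\frac58L$ on $[0,1]$, so the right-hand side is at most $\frac{34}{15}-\frac{23}{40}L$.
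The difference of the two bounds is $\frac25-\frac{91}{120}L+\frac38L^2$, which is positive because $(91/120)^2<3/5$.
\end{proof}

For $\lambda=0$ and $0\leq D\leq1$, the next claim is a case of Burkholder's pointwise inequality~\cite{B88}.
The extra parameter $\lambda$ will pay for the passage from integrals to sums.

\begin{claim}\label{claim:scalar}
For all $0\leq\lambda\leq\kappa$ and $D\in\R$,
\[
R_\lambda(D):=K|1-D|^p-(1+\lambda)|D|^p+(\gamma+\lambda)pD-(\gamma-\lambda)\geq0 .
\]
\end{claim}
\begin{proof}
By Claim~\ref{claim:numeric}, $R_\lambda(0)=K-\gamma+\lambda\geq0$. There are three cases.

\noindent\textbf{Case 1:} $D=-y\leq0$.
By H\"older's inequality with exponents $1/\eta$ and $1/t$, and by Claim~\ref{claim:numeric},
\[
(1+\lambda)y^t+(\gamma+\lambda)\leq\left((1+\lambda)^{1/\eta}+(\gamma+\lambda)^{1/\eta}\right)^\eta(1+y)^t\leq K(1+y)^t .
\]
This says that $R_\lambda(-y)$ is nondecreasing in $y$.

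\noindent\textbf{Case 2:} $0\leq D\leq1$.
Here $R_\lambda-R_0=\lambda(1+pD-D^p)\geq0$, so we may take $\lambda=0$.
Direct substitution gives $R_0(1/p)=R_0'(1/p)=0$.
The second derivative $pt\,(K(1-D)^{-\eta}-D^{-\eta})$ is increasing, and vanishes at some $D_0\leq1/2<1/p$.
On $[D_0,1]$, the function $R_0$ is convex with minimum $R_0(1/p)=0$.
On $[0,D_0]$, it is concave and nonnegative at both endpoints.

\noindent\textbf{Case 3:} $D\geq1$.
Since $D^t\leq(D-1)^t+1$, $K\geq1+\lambda$ and $\gamma\geq1$, we have
\[
R_\lambda'(D)/p=K(D-1)^t-(1+\lambda)D^t+\gamma+\lambda\geq0 .
\]
Hence $R_\lambda(D)\geq R_\lambda(1)\geq0$.
\end{proof}

Integrating gives an inequality for a weighted average of two numbers.

\begin{claim}\label{claim:integrated}
Let $1\leq\alpha<\beta$, $c\in\{0,\kappa\}$ and $A,B\in\R$, and let $M=(\alpha A+(\beta-\alpha)B)/\beta$. Then
\[
\left(\gamma\beta+\frac c\beta\right)|M|^p+|A-B|^p\,\alpha^p\int_\alpha^\beta\left(1+\frac c{s^2}\right)\frac{ds}{s^p}
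\leq\left(\gamma\alpha+\frac c\alpha\right)|A|^p+K(\beta-\alpha)|B|^p .
\]
\end{claim}
\begin{proof}
Let $Y(s)=B+\alpha(A-B)/s$, so that $Y(\alpha)=A$, $Y(\beta)=M$ and $sY'=B-Y$.
With $\lambda=c/s^2$,
\begin{align*}
\frac{d}{ds}\left[\left(\gamma s+\frac cs\right)|Y|^p\right]
&=(\gamma-\lambda)|Y|^p+(\gamma+\lambda)p|Y|^{p-1}\sign(Y)(B-Y)\\
&\leq K|B|^p-(1+\lambda)|Y-B|^p .
\end{align*}
For $Y\neq0$, the inequality is Claim~\ref{claim:scalar} at $D=1-B/Y$, multiplied by $|Y|^p$.
For $Y=0$, it follows from $K\geq1+\lambda$.
Now integrate over $[\alpha,\beta]$.
\end{proof}

To estimate the integral, we substitute $s\mapsto\alpha\beta/s$ and apply Jensen's inequality:
\begin{equation}\label{eq:integral}
\int_\alpha^\beta\frac{ds}{s^p}=(\alpha\beta)^{1-p}\int_\alpha^\beta\frac{ds}{s^{\eta}}\geq(\alpha\beta)^{1-p}(\beta-\alpha)\left(\frac{\alpha+\beta}{2}\right)^{-\eta}.
\end{equation}

\subsection{Weights for the restriction formula}

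For integers $0\leq r\leq h$, define
\[
W(h,r)=\begin{cases}\gamma^r\binom hr^{\eta/2}&\text{if }r\neq1,\\[2pt] (\gamma+\kappa/h^2)\,h^{\eta/2}&\text{if }r=1.\end{cases}
\]
In both cases, $W(h,r)\geq\gamma^r\binom hr^{\eta/2}\geq1$.

\begin{claim}\label{claim:twopoint}
Let $0<r<N$ be integers and $q=r/N$.
For $a,b\in\R$, let $a'=\sqrt{1-q}\,a+\sqrt q\,b$ and $b'=-\sqrt q\,a+\sqrt{1-q}\,b$. Then
\[
W(N,r)|a'|^p+W(N-2,r-1)|b'|^p\leq W(N-1,r)|a|^p+K\,W(N-1,r-1)|b|^p .
\]
\end{claim}
\begin{proof}
Let $Z=\binom Nr$, and write $a=A\sqrt{(1-q)Z}$ and $b=B\sqrt{qZ}$.
With $M=(1-q)A+qB$, we have
\[
a'=M\sqrt Z,\qquad b'=(B-A)\sqrt{q(1-q)Z}.
\]
We apply Claim~\ref{claim:integrated} with $\alpha=N-r$ and $\beta=N$.

\noindent\textbf{Case 1:} $r=1$.
The desired inequality is
\[
\left(\gamma N+\frac\kappa N\right)|M|^p+\left(\frac{N-1}N\right)^{p/2}|A-B|^p\leq\left(\gamma(N-1)+\frac\kappa{N-1}\right)|A|^p+K|B|^p .
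\]
Let $G=\sqrt{N(N-1)}$.
By Claim~\ref{claim:integrated} with $c=\kappa$, it suffices to show that $\int_{N-1}^N(s^{-p}+\kappa s^{-p-2})\,ds\geq G^{-p}$.
Since $(N-\frac12)^2=G^2+\frac14$, Eq.~\eqref{eq:integral} gives
\[
\int_{N-1}^Ns^{-p}\,ds\geq G^{-p}\left(1+\frac1{4G^2}\right)^{-\eta/2}\geq G^{-p}-\kappa G^{-p-2}.
\]
By Jensen's inequality, $\int_{N-1}^Ns^{-p-2}\,ds\geq\big(\int_{N-1}^Ns^{-2}\,ds\big)^{(p+2)/2}=G^{-p-2}$, which makes up the difference.

\noindent\textbf{Case 2:} $r\geq2$.
Let $\theta=(N/(N-1))^{\eta/2}$.
Since $N\geq3$,
\[
1+\frac{\kappa}{\gamma(N-2)^2}\leq1+\frac{\eta}{2N}\leq\theta .
\]
Therefore $W(N-2,r-1)\leq\theta\gamma^{r-1}\binom{N-2}{r-1}^{\eta/2}$, even when $r=2$.
We use this bound, the bound $W(N-1,r-1)\geq\gamma^{r-1}\binom{N-1}{r-1}^{\eta/2}$ and Eq.~\eqref{eq:binom}, and divide by $\gamma^{r-1}Z$.
As $\eta/2+p/2=1$, it remains to show that
\[
\gamma|M|^p+\theta^2q(1-q)|A-B|^p\leq\gamma(1-q)|A|^p+Kq|B|^p .
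\]
This follows from Claim~\ref{claim:integrated} with $c=0$, divided by $N$, because Eq.~\eqref{eq:integral} and $r\geq2$ give
\[
\frac{\alpha^p}{N}\int_\alpha^\beta\frac{ds}{s^p}\geq q(1-q)\left(\frac N{N-r/2}\right)^\eta\geq\theta^2q(1-q).\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $f:\binom{[n]}{k}\to\R$, let
\[
\Phi(f)=\sum_{S\in\cH_{n,k}}W(n-2|S|,k-|S|)\,|\widehat f(S)|^p ,
\]
and let $\Phi$ be zero on a function with empty domain.
We claim that $\Phi(f)\leq\Phi(f_0)+K\Phi(f_1)$ for $n\geq1$.
Group the terms on both sides according to the set $U$ of Theorem~\ref{thm:rotation}.
For groups with $0<r<N$, apply Claim~\ref{claim:twopoint}.
For $r=0$, we have $\widehat f(U)=\widehat{f_0}(U)$ and both weights are $1$.
For $r=N$, we have $\widehat f(U)=\widehat{f_1}(U)$ and
\[
W(N,N)\leq(\gamma+\kappa)W(N-1,N-1)\leq K\,W(N-1,N-1).
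\]
This proves the claim.
When $n=0$, we have $\Phi(f)=\|f\|_p^p$, so induction on $n$ gives
\[
\|\widehat f\|_p^p\leq\Phi(f)\leq K^k\|f_0\|_p^p+K\cdot K^{k-1}\|f_1\|_p^p=K^k\|f\|_p^p .
\]

To see that the constant is optimal, take intervals of integers $I_1<I_2<\cdots<I_k$ with $\min I_1\geq2k$, and let $n=\max I_k$.
Let $f(\{i_1,\ldots,i_k\})=\prod_ji_j^{-1/p}$ if $i_j\in I_j$ for all $j$, and let $f$ be zero elsewhere.
If $s_j\in I_j$ for all $j$, then Claim~\ref{claim:product} gives $\widehat f(\{s_1,\ldots,s_k\})=\prod_jw_j(s_j)$, where
\[
w_j(s)=\frac{(s-2j+2)s^{-1/p}-\sum_{i\in I_j,\,i\leq s}i^{-1/p}}{\sqrt{(s-2j+2)(s-2j+1)}} .
\]
Consequently,
\[
\frac{\|\widehat f\|_p^p}{\|f\|_p^p}\geq\prod_{j=1}^k\frac{\sum_{s\in I_j}|w_j(s)|^p}{\sum_{s\in I_j}1/s}.
\]
With the left endpoint of $I_j$ fixed, $s^{1/p}w_j(s)\to1-\frac p{p-1}=-\frac1{p-1}$ as $s\to\infty$.
The harmonic series diverges, so the $j$th ratio tends to $K$ as the right endpoint grows.
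Choosing the intervals one after another brings the product arbitrarily close to $K^k$.
\end{proof}

\section{Reorderings of functions on the slice}

To reorder, we go from coefficients to values, permute the values, and go back.
Claim~\ref{claim:l1} controls the first step and Theorem~\ref{thm:main} the last.

\begin{proof}[Proof of Theorem~\ref{thm:reorder}]
The transpose of $\rho_{n,d}(\pi)$ is $\rho_{n,d}(\pi^{-1})$.
By duality, we may assume that $p\leq2$, so that $p^*-1=1/(p-1)$.

Consider the map $\widehat v\mapsto v$ for $v\in V_{n,d}$.
It is an isometry in $\ell_2$.
It has norm at most $2^d$ in $\ell_1$, by the equality in Claim~\ref{claim:l1} with $k=d$.
By the Riesz--Thorin theorem, $\|v\|_p\leq2^{(2/p-1)d}\|\widehat v\|_p$.
Theorem~\ref{thm:main} then gives
\[
\|\widehat{v^\pi}\|_p\leq(p-1)^{-d}\|v^\pi\|_p=(p-1)^{-d}\|v\|_p\leq\left(\frac{2^{2/p-1}}{p-1}\right)^d\|\widehat v\|_p .
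\]

For the lower bound, fix one of the functions $f:\binom{[m]}{d}\to\R$ constructed in the proof of Theorem~\ref{thm:main}, and let $n\to\infty$.
For $T\in\binom{[m]}{d}$, let $T'=\{i+n-m:i\in T\}$, which is a ballot set for large $n$.
Put $v=\sum_Tf(T)e_{n,d,T'}\in V_{n,d}$, so that $\|\widehat v\|_p=\|f\|_p$.
By Claim~\ref{claim:product}, $e_{T'}(T')=\prod_i\sqrt{1-1/N_i}\to1$, and so $\|e_{T'}-\mathbf 1_{T'}\|_2\to0$.
Thus, for a suitable cyclic shift $\pi$, the $\ell_2$-distance between $v^\pi$ and the extension of $f$ by zero tends to $0$.
By Claim~\ref{claim:product} again, $\widehat{v^\pi}(S)\to\widehat f(S)$ for every $S\subseteq[m]$ of size $d$.
The proof of optimality used only these coefficients, so the supremum is at least $(p-1)^{-d}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
For the first item, let $g$ be the projection of $f$ onto the $s$ given basis vectors.
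Then $\|\widehat g\|_{4/3}^4\leq s$ by H\"older's inequality.
Applying Theorem~\ref{thm:reorder} to each size separately gives $\|\widehat{g^\pi}\|_{4/3}^4\leq(3\sqrt2)^{4d}s=324^ds$.
Now use Claim~\ref{claim:tail} and $\|f^\pi-g^\pi\|_2\leq\sqrt\eps$.

For the second item, note that for a unit vector $v$, the derivative of $\ln\|v\|_p$ at $p=2$ is $-H(v)/4$.
The inequality
\[
\ln\|\rho_{n,d}(\pi)v\|_p\leq\ln\|v\|_p+d\big((2/p-1)\ln2-\ln(p-1)\big)
\]
holds for $1<p\leq2$ and is an equality at $p=2$.
Comparing derivatives gives $H(\rho_{n,d}(\pi)v)\leq H(v)+(4+2\ln2)d$.
The distribution of $|S|$ is the same under $\widehat f(S)^2$ and $\widehat{f^\pi}(S)^2$, so the chain rule for entropy gives one direction of the bound.
The other follows by using $\pi^{-1}$.

For the last statement, we may take $k=d$.
If $S=\{2,4,\ldots,2d\}$, then Claim~\ref{claim:product} gives $e_S=2^{-d/2}\prod_{i=1}^d(x_{2i}-x_{2i-1})$.
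One of its reorderings is $g=2^{-d/2}\prod_{i=1}^d(x_{d+i}-x_i)$.
The nonzero restrictions $g_z$ with $z\in\{0,1\}^{n-d}$ are the functions $\pm2^{-d/2}\mathbf 1_y$, one for each $y\in\{0,1\}^d$.
For any set $S'$, Eq.~\eqref{eq:restrict} with $U=S'\cap[d]$ gives
\[
\widehat g(S')^2\leq2^{-d}\sum_{j=0}^d\|e_{d,j,U}\|_2^2\leq(d+1)2^{-d}.\qedhere
\]
\end{proof}

\section{From the hypercube to the slice}

In this section, $0<k<n$, and the hypercube carries the $\mu$-biased measure with $\mu=k/n$.
The slice can have measure as small as $\Theta(n^{-1/2})$.
We avoid losing this factor by a discrete version of the Sobolev trace inequality.

\begin{claim}\label{claim:trace}
There is an absolute constant $C$ such that for every $g:\{0,1\}^n\to\R$, the average of $g^2$ over $\binom{[n]}{k}$ is at most $C^2\sum_T(1+|T|)\widetilde g(T)^2$.
\end{claim}
\begin{proof}
By complementing, assume that $k\leq n/2$.
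Let $b_l$ be the measure of the $l$th slice, and let $G_l$ be the root mean square of $g$ on it.
Let $w=\lfloor\sqrt k\rfloor$.
Stirling's formula gives $b_k=\Omega(1/w)$, and for $0\leq j<w$,
\[
\frac{b_{k-j-1}}{b_{k-j}}=\frac{k-j}{k}\cdot\frac{n-k}{n-k+j+1}\geq\left(1-\frac jk\right)e^{-(j+1)/k}.
\]
Hence $b_l\geq b_k/(2e)=\Omega(1/w)$ for $k-w\leq l\leq k$.
As $\E[g^2]=\sum_lb_lG_l^2$, some $l_0$ in this range has $G_{l_0}^2=O(\E[g^2])$.

Let $(x,y)$ be a uniformly random edge of the hypercube between slices $l$ and $l+1$.
Each endpoint is uniform on its slice, so $\Delta_l:=\E[(g(y)-g(x))^2]\geq(G_{l+1}-G_l)^2$.
By the usual formula for total influence,
\[
I:=\sum_T|T|\widetilde g(T)^2=\mu(1-\mu)\sum_{i=1}^n\E\left[(g(x^{i\to1})-g(x^{i\to0}))^2\right]=\sum_{l<n}b_l\,\mu(n-l)\Delta_l .
\]
For $k-w\leq l<k$, we have $b_l\,\mu(n-l)=\Omega(w)$.
The Cauchy--Schwarz inequality therefore gives
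\[
(G_k-G_{l_0})^2\leq w\sum_{l=k-w}^{k-1}\Delta_l=O(I),
\]
and so $G_k^2=O(\E[g^2]+I)$.
\end{proof}

The coefficients of degree $d$ on the hypercube form a function on the $d$th slice.
The next claim says that restricting to the $k$th slice amounts to taking the Fourier transform of that function.

\begin{claim}\label{claim:diagonal}
There are numbers $\xi_{d,j}$, depending also on $n$ and $k$, with $|\xi_{d,j}|\leq C\sqrt{d+1}$ and the following property.
If $a:\binom{[n]}{d}\to\R$ and $f$ is the restriction of $\sum_{|T|=d}a(T)\phi_T$ to $\binom{[n]}{k}$, then for all $S\in\cH_{n,k}$,
\[
\binom nk^{-1/2}\widehat f(S)=\xi_{d,|S|}\,\widehat a(S).
\]
\end{claim}
\begin{proof}
The map $a\mapsto\binom nk^{-1/2}f$ commutes with permutations.
By Theorem~\ref{thm:levels} and Schur's lemma, it sends $e_{n,d,S}$ to a multiple of $e_{n,k,S}$, with a multiplier that depends only on $|S|$.
We take the multiplier to be zero if either vector is zero.
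By Claim~\ref{claim:trace}, the map has norm at most $C\sqrt{d+1}$ in $\ell_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Apply Claim~\ref{claim:diagonal} and Theorem~\ref{thm:main} to $a=\widetilde g_d$, and sum over $d$.
This proves the inequality.

Now consider a decision tree with $s$ leaves, in which no path reads a variable twice.
The indicator of reaching a given node at depth $d$ has degree $d$, and has expectation at most $(1-\delta)^d$ on the hypercube.
By Claim~\ref{claim:trace}, a uniform point of the slice reaches depth $d$ with probability at most $C^2s(d+1)(1-\delta)^d$.
This is at most $\eps/4$ for some $d=O_\delta(\log(2s/\eps))$.
Let $g$ be the tree cut off at depth $d$, with the value $0$ at the new leaves.
Then $g$ has degree at most $d$, and at most $s2^d$ nonzero coefficients, each at most $1$ in absolute value.
By the inequality with $p=4/3$, its normalized spectrum on the slice has $\ell_{4/3}$-norm at most $s2^{O(d)}$.
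Claim~\ref{claim:tail}, applied with error $\eps/4$, finishes the proof.
\end{proof}

The $\ell_1$-norm cannot be used in this argument.
Let $k=n/2$ and $n\geq3d$, and let $f=x_1\cdots x_d=P\mathbf 1_{[d]}$.
By Theorem~\ref{thm:levels} and Schur's lemma, $P^*P$ acts on $V_{n,d}$ as the scalar $\binom{n-2d}{k-d}$.
For $S\subseteq[n]\setminus[2d]$ of size $d$, Claim~\ref{claim:product} and Eq.~\eqref{eq:ratio} therefore give
\[
|\widehat f(S)|=\binom{n-2d}{k-d}^{1/2}\big|e_{n,d,S}([d])\big|\geq\binom nk^{1/2}2^{-d}\,\frac{d!}{s_1\cdots s_d}.
\]
Summing over $S$ is the same as summing $1/(s_1\cdots s_d)$ over ordered tuples of distinct elements, so
\[
\binom nk^{-1/2}\|\widehat f\|_1\geq2^{-d}\left(\sum_{s=3d}^n\frac1s\right)^d\geq\left(\frac12\ln\frac n{3d}\right)^d .
\]
This is exponential in $n$ for $d=\lfloor n/100\rfloor$.

\section{Large Fourier coefficients in different orders}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
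Suppose first that $|k/n-1/2|\geq\delta$.
Let $\tau=\tau(f)>0$ be attained at a set $S$ of size $d$.
Since $|\widehat f(S)|\leq\|e_S\|_1$, Claim~\ref{claim:l1} gives $\tau^2\leq e^{-4\delta^2d}$, that is, $d\leq\ln(1/\tau)/(2\delta^2)$.
Let $v$ be the vector of coefficients of $f^\pi$ on sets of size $d$, divided by $\sqrt{\binom nk}$.
Then $\|v\|_2\leq1$, and Theorem~\ref{thm:reorder} with $p=4$ gives
\[
\tau^2\leq\|\rho_{n,d}(\pi^{-1})v\|_4^2\leq18^d\|v\|_4^2\leq18^d\|v\|_\infty\leq18^d\,\tau(f^\pi).
\]
As $\ln18<3$ and $\delta\leq1/2$, it follows that $\tau(f^\pi)\geq\tau^{2+3/(2\delta^2)}\geq\tau^{2/\delta^2}$.

Now let $n=4d$ and $k=2d$.
Let $S=\{3d+1,\ldots,4d\}$ and $f(x)=\prod_{s\in S}(2x_s-1)$.
By Claim~\ref{claim:l1}, $\widehat f(S)=\|e_S\|_1$.
The product in Eq.~\eqref{eq:ratio} is at least $1$ on the middle slice, so
\[
\tau(f)^2\geq\prod_{i=1}^d\left(1-\frac1{3d-i+2}\right)=\frac{2d+1}{3d+1}\geq\frac23 .
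\]
Choose $\pi$ so that $f^\pi$ is the restriction of $\phi_T$ with $T=\{2,4,\ldots,2d\}$.
By Claim~\ref{claim:diagonal} with $a=\mathbf 1_T$,
\[
\tau(f^\pi)\leq C\sqrt{d+1}\,\max_{S'}|e_{n,d,S'}(T)| .
\]
Unrolling Eq.~\eqref{eq:recursion} writes any nonzero value $e_{n,d,S'}(T)$ as a product of $n$ factors of absolute value at most $1$, one for each coordinate.
For $i\leq d$, the prefix of $T$ of length $2i$ has weight $i$, so the factor for coordinate $2i$ has $q=1/2$.
Therefore $|e_{n,d,S'}(T)|\leq2^{-d/2}=2^{-n/8}$, as desired.
\end{proof}

\end{document}
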